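\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Exact and efficient inference for the panel AR(1) model, with root-$N$ precision at a non-normal unit root}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C14, C23.

\begin{abstract}
In the fixed-$T$ panel AR(1) model with arbitrary initial conditions and homoskedastic errors, Quasi ML and the usual GMM methods locate a unit root only to within $N^{-1/4}$. We show that this barrier belongs to the normal distribution rather than to the model. When the errors are exchangeable over time, the semiparametric information for the autoregressive parameter is zero if and only if the parameter equals one and the errors are spherical. For errors that are i.i.d.\ over time and $T\geq5$, this means that almost every individual has normal errors. We construct a permutation LM test that has exact size in every finite sample. It attains the power envelope at every value of the parameter and every smooth error distribution: at rate $N^{1/4}$ in the singular case and at rate $N^{1/2}$ in all others. Its confidence sets satisfy a sharp finite sample length bound that requires neither moments nor densities. We also derive the unit root power envelope under arbitrary heteroskedasticity. The root-$N$ rate survives if the errors are serially independent, and is lost if they are only known to be martingale differences.
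\end{abstract}

\section{Introduction}

This paper determines how precisely the autoregressive parameter $\rho$ of the panel AR(1) model can be located when the initial conditions are arbitrary and the error distribution is unknown. It also constructs tests and confidence sets (CSs) that achieve this precision and have exact size in finite samples. The main finding is that, for errors that are i.i.d.\ over time, the familiar quartic root rate at $\rho=1$ is unavoidable only under normality.

The standard methods for this model use first and second moments. They include the GMM estimators of Arellano and Bond (1991) and Ahn and Schmidt (1995) and the (Quasi) ML estimators of Hsiao et al.\ (2002) and Kruiniger (2013). If $\rho=1$ and the errors are homoskedastic over time, these moments identify $\rho$ at best to second order. The Quasi MLEs are then $N^{1/4}$-consistent, whether or not the errors are normal (Kruiniger, 2013; see also Ahn and Thomas, 2023).

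Several tests have been designed to keep their size near such a point. Dovonon et al.\ (2020) and Bun and Kleibergen (2022) study GMM tests, in particular that of Kleibergen (2005). Bottai (2003) and Ekvall and Bottai (2022) study score tests in parametric models. Andrews et al.\ (2026) give uniformly valid intervals for the regression coefficients of dynamic panels.

Our starting point is Kruiniger (2025), who proposes Quasi LM tests based on the expected Hessian. For normal data with $\rho=1$ he shows that his test of $H_0:\rho=1-\kappa N^{-1/4}$ has a noncentral $\chi^2$ limit with one degree of freedom and noncentrality
\begin{equation}
\kappa^4\,(2T-3)T(T-1)(T-2)/72, \label{map}
\end{equation}
and that no linear combination of the quadratic moment conditions does better. Bun and Kleibergen (2022) have a related optimality result for GMM. Both compare tests within a given set of moment conditions. They leave open what the data themselves permit, and in particular whether the rate $N^{1/4}$ can be beaten when the errors are not normal.

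We give four answers. The first three concern errors that are exchangeable over time, with a distribution that may differ across individuals.

\begin{enumerate}
\item The efficient information for $\rho$ vanishes only when $\rho=1$ and the errors are spherical. At a unit root with i.i.d.\ errors of variance $\sigma^2$ and Fisher information $J$, it equals $(T-1)(T-2)(J\sigma^2-1)/4$.

\item One test has exact size for all $N$ and attains the power envelope of locally unbiased tests in both the regular and the singular case. It need not be told the error distribution or which case applies. Under normality the envelope is given by (\ref{map}), so exactness and adaptation cost nothing there.

\item For $T\geq5$ and $|\rho|\leq1$, every point $r\in[-1,1]$ of the associated CS satisfies $|r-\rho|(2-r-\rho+\delta)=O_p(bN^{-1/2})$. Here $\delta$ measures the non-sphericity of the errors and $b$ is a tuning constant. The bound holds in finite samples and is uniform over all distributions of the errors, effects and initial conditions, provided the composite error vector is nonzero.

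\item With arbitrary heteroskedasticity in both dimensions and serially independent errors, the information at the unit root is $(T-1)(T-3)(J\sigma^2-1)/6$. If the errors are only known to be martingale differences, it is zero for every $J$.
\end{enumerate}

To our knowledge these results are new, but several of the ideas behind them are not. Normality is known to be the exceptional case in errors-in-variables models (Reiers\o l, 1950), and singular information is tied to special densities in skew-symmetric models (Hallin and Ley, 2012). For a single time series, non-normality raises the unit root power envelope without changing the rate (Jansson, 2008). Honor\'e (1993) exploits identically distributed errors in dynamic panels. Our test combines classical permutation theory (Hoeffding, 1952), adaptation through a growing set of moments (Newey, 1988), a Sobolev statistic on the sphere (Gin\'e, 1975), and a linear combination of LM and Anderson--Rubin type statistics (Andrews, 2016). Its Jacobian is averaged over permutations, which is a nonparametric counterpart of Kruiniger's expected Hessian.

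Section 2 presents the model and the information for $\rho$. Section 3 presents the tests and the power envelopes. Section 4 gives the finite sample bound and section 5 concludes. The proofs are in the appendix.

\section{The panel AR(1) model}

For $i=1,\dots,N$ and $t=2,\dots,T$, let
\begin{equation}
y_{i,t}=\rho y_{i,t-1}+\eta_i+\varepsilon_{i,t}.
\end{equation}
Throughout, $T\geq4$ is fixed and the individuals are independent. The pairs $(y_{i,1},\eta_i)$ are unrestricted, so $\eta_i=(1-\rho)\mu_i$ is a special case. Outside section 4, $\rho$ may be any real number.

Put $n=T-1$ and number the coordinates of $n$-vectors from $1$ to $n$. Let $e_t$ be the unit vectors, $\iota$ the vector of ones, and $L$ the matrix with ones on the first subdiagonal and zeros elsewhere. We write $|\cdot|$ for the Euclidean norm of vectors and matrices. Define
\begin{gather*}
x_i=(y_{i,2}-y_{i,1},\dots,y_{i,T}-y_{i,1})',\qquad w_i(r)=(I-rL)x_i,\\
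u_i=w_i(\rho)=\{\eta_i-(1-\rho)y_{i,1}\}\iota+\varepsilon_i .
\end{gather*}
Let $C_r=L(I-rL)^{-1}$, $C=C_\rho$ and $B=C_1$. Thus $C_{ts}=\rho^{t-s-1}$ for $t>s$, and the other entries of $C$ are zero. Then
\begin{equation}
w_i(r)=M_ru_i,\qquad M_r=(I-rL)(I-\rho L)^{-1}=I+(\rho-r)C. \label{M}
\end{equation}
The data are $(x_i,z_i)$, $i=1,\dots,N$. Taking $z_i=y_{i,1}$ gives the full data, as in the Random Effects approach. Taking $z_i=0$ gives the differenced data of the Fixed Effects approach. All results hold for both choices.

The letter $\pi$ denotes an $n\times n$ permutation matrix, and a bar denotes an average over all of them:
\[
\bar g(w,z)=\frac1{n!}\sum_\pi g(\pi w,z),\qquad \bar X=\frac1{n!}\sum_\pi\pi'X\pi ,
\]
and similarly for measures. A matrix is called exchangeable if $X=\bar X$, that is, if it is a linear combination of $I$ and $\iota\iota'$.

\subsection{Assumptions}

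The size of our test depends only on the following assumption.

\begin{description}
\item[EX] For every $i$ and $\pi$, $(\pi u_i,z_i)$ has the same distribution as $(u_i,z_i)$.
\end{description}

\noindent The leading special case is that of conditionally i.i.d.\ errors.

\begin{description}
\item[CI] For every $i$ there is a $\sigma$-field $\mathcal F_i$ such that $(y_{i,1},\eta_i)$ is $\mathcal F_i$-measurable and $\varepsilon_{i,2},\dots,\varepsilon_{i,T}$ are i.i.d.\ given $\mathcal F_i$.
\end{description}

\noindent Under CI each individual has its own error distribution, which may depend on its effect and its initial condition. For local power calculations we treat this heterogeneity as random and add a smoothness condition.

\begin{description}
\item[REG] EX holds and the $(u_i,z_i)$ are i.i.d.\ copies of $(u,z)$. Given $z$, $u$ has a density $f(u|z)$ whose square root is locally in the Sobolev space $H^1$. The vector $\psi=-2\nabla_u\sqrt f/\sqrt f$ satisfies $E(|u|^2|\psi|^2)<\infty$.
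\end{description}

\noindent Our benchmark is the homogeneous random walk.

\begin{description}
\item[UR] REG holds, $\rho=1$ and $\eta_i=0$. The $\varepsilon_{i,t}$ are i.i.d.\ and independent of the $z_i$. They have density $f_0$, mean zero and variance $\sigma^2<\infty$, and $J=E\psi_0(\varepsilon_{i,t})^2<\infty$, where $\psi_0=-f_0'/f_0$.
\end{description}

\noindent By the Cauchy--Schwarz inequality $J\sigma^2\geq1$, with equality only if $f_0$ is normal.

\subsection{The information for $\rho$}

For an $n\times n$ matrix $X$ put $s_X(u,z)=\psi'Xu-\tr X$. This is the score of the family $e^{tX}u$ at $t=0$. Let $Q=BB'-\overline{BB'}$ and define
\[
X_1=C-\bar C,\qquad X_2=Q/2,\qquad \I_j=E\,s_{X_j}^2\quad(j=1,2).
\]
Theorems 2 and 3 will show that $\I_1$ is the efficient information for $\rho$, and that $\I_2$ takes over when $\I_1=0$. We call $u$ spherical if $(Ou,z)$ is distributed as $(u,z)$ for every orthogonal matrix $O$.

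\begin{theorem}
Let REG hold.

a) $\I_1=0$ if and only if $\rho=1$ and $u$ is spherical.

b) If CI holds and $T\geq5$, then $\I_1=0$ if and only if $\rho=1$ and the distribution of $\eta_i+\varepsilon_{i,t}$ given $\mathcal F_i$ is almost surely normal with mean zero.

c) If $u$ is spherical, then
\[
\I_2=\frac{E(\psi'u)^2}{T^2-1}\cdot\frac{(2T-3)T(T-1)(T-2)}{72}>0 .
\]
The first factor equals one if $u$ is $N(0,\sigma^2I)$ given $z$.

d) Under UR, $\I_1=(T-1)(T-2)(J\sigma^2-1)/4$.
\end{theorem}

The singularity has a geometric explanation. At $\rho=1$ we have $w_i(r)=\{I+(1-r)B\}u_i$. The symmetric part of $B$ is $(\iota\iota'-I)/2$, which is exchangeable and is absorbed by the unknown distribution of $u_i$. The antisymmetric part generates a rotation. So to first order a change in $r$ rotates the residuals. A covariance matrix $\sigma^2I$ does not register a rotation, but a non-spherical exchangeable distribution does.

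\section{Permutation based tests}

We first construct a test of $H_0:\rho=r$ at level $\alpha\in(0,1/2)$. It has three tuning constants: an integer $K\geq1$, $\lambda>0$ and $b\geq1$. Let $c_1,c_2,\dots$ be dense in $\mathbb R^{n+1}$ and put
\[
p_k(w,z)=\frac{\exp(-|(w',z)'-c_k|^2)}{k(1+|c_k|)},\qquad g=(p_1-\bar p_1,\dots,p_K-\bar p_K)'.
\]
Let $\nabla g=\partial g/\partial w'$ and $\dot g_r(w,z)=\nabla g(w,z)C_rw$. Evaluating each summand at $(w_i(r),z_i)$, define
\[
\hat m=\frac1N\sum_i g,\qquad \hat V=\frac1N\sum_i\overline{gg'},\qquad \hat G=\frac1N\sum_i\overline{\dot g_r},\qquad \hat\beta=(\hat V+\lambda I)^{-1}\hat G,
\]
and $Z(r)=\sqrt N\,\hat\beta'\hat m/(\hat\beta'\hat V\hat\beta)^{1/2}$, with $0/0=0$. Because of the bars, $\hat\beta$ and $\hat V$ do not change when the residuals of an individual are reordered. This is why no sample splitting is needed.

Score statistics can lose power against distant alternatives, so we add a second component. Let $\mathbb S$ be the unit sphere in $\mathbb R^n$, and let $H^n(\mathbb S)$ be the Sobolev space of order $n$ with its usual rotation invariant Hilbert norm. For a finite signed measure $m$ on $\mathbb S$, let $\|m\|$ be the dual norm, scaled so that point masses have norm one. Let $\hat\mu_r$ put mass $1/N$ on each direction $w_i(r)/|w_i(r)|$, omitting any zero vectors. Define
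\begin{equation}
AR(r)=N\|\hat\mu_r-\overline{\hat\mu_r}\|^2,\qquad PLM(r)=Z(r)^2+AR(r)/b^2 .
\end{equation}
The term $AR(r)$ is a $V$-statistic in the reproducing kernel of $H^n(\mathbb S)$.

The permutation distribution of a statistic is obtained by replacing each $w_i(r)$ with $\pi_iw_i(r)$, where the $\pi_i$ are independent and uniform. Let $\hat c(r)$ be the $1-\alpha$ quantile of the permutation distribution of $PLM(r)$. The \emph{PLM test} rejects when $PLM(r)>\hat c(r)$. At equality it randomizes, so that it rejects with probability $\alpha$ under the permutation distribution. The one-sided permutation tests based on $Z(r)$ and $-Z(r)$ are defined in the same way.

Under $H_0$ and EX, the permutation distribution is the conditional distribution given the $z_i$ and the unordered residuals of each individual. Hence \emph{these tests reject a true null with probability exactly $\alpha$}, for all $N$, $T$, $\rho$ and tuning constants, and for every distribution that satisfies EX.

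\subsection{The power envelope and its attainment}

As in Kruiniger (2025), we fix the true distribution and let the null value approach $\rho$. Put $j=1$ if $\I_1>0$ and $j=2$ otherwise. For $\kappa\neq0$ let
\[
r_N=\rho-\kappa N^{-1/(2j)},\qquad \gamma=\kappa^{2j}\I_j .
\]
One submodel is least favourable in both cases. Let $\Lambda_a=(\overline{M_aM_a'})^{1/2}$, which is an exchangeable matrix. Let $P_a$ be the distribution of the data when the autoregressive parameter is $a$ and $(u_i,z_i)$ is replaced by $(\Lambda_au_i,z_i)$. Every $P_a$ satisfies EX, and $P_\rho$ is the true distribution.

We call a sequence of tests \emph{locally unbiased} if the lower limit of its rejection probability is at least $\alpha$ under every sequence $P_{a_N}$ with $a_N=\rho-\tilde\kappa N^{-1/(2j)}$, $\tilde\kappa\neq\kappa$. We write $\chi^2(\gamma,1)$ for the noncentral $\chi^2$ distribution with one degree of freedom, $\chi^2_{1,\alpha}$ for the central critical value, and $\Phi$ for the standard normal distribution function.

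\begin{theorem}
Let REG hold. Consider any tests of $H_0:\rho=r_N$ whose asymptotic size under EX is at most $\alpha$. The upper limit of their power under $P_\rho$ is at most
\begin{equation}
\Phi\big(\sqrt\gamma+\Phi^{-1}(\alpha)\big). \label{one}
\end{equation}
If the tests are locally unbiased, it is at most
\begin{equation}
\Pr\{\chi^2(\gamma,1)>\chi^2_{1,\alpha}\}. \label{two}
\end{equation}
\end{theorem}

The bounds also cover every test that is similar under the narrower assumption CI. By completeness of the order statistics, such a test is a permutation test and is therefore similar under EX (Lehmann and Romano, 2005, ch.~5).

\begin{theorem}
Let REG hold, and let $K\to\infty$, $b\to\infty$, $\lambda\to0$ and $N^{1/4}\lambda\to\infty$. Under $P_{a_N}$ with $a_N=\rho-\tilde\kappa N^{-1/(2j)}$,
\[
PLM(r_N)\overset d\to\chi^2\big((\kappa^j-\tilde\kappa^j)^2\I_j,1\big)\qquad\text{and}\qquad \hat c(r_N)\overset p\to\chi^2_{1,\alpha}.
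\]
Hence the PLM test is locally unbiased and attains (\ref{two}). The one-sided test based on $Z(r_N)$ attains (\ref{one}) for all $\kappa>0$, and the one based on $-Z(r_N)$ attains it for all $\kappa<0$.
\end{theorem}

\begin{corollary}
Let UR hold and choose the tuning constants as in theorem 3. If $f_0$ is not normal, then
\[
PLM(1-\kappa N^{-1/2})\overset d\to\chi^2\Big(\frac{(T-1)(T-2)(J\sigma^2-1)}{4}\,\kappa^2,\,1\Big).
\]
If $f_0$ is normal, then
\[
PLM(1-\kappa N^{-1/4})\overset d\to\chi^2\Big(\frac{(2T-3)T(T-1)(T-2)}{72}\,\kappa^4,\,1\Big).
\]
\end{corollary}

So under normality Kruiniger's curve is the envelope of all locally unbiased tests, and not only of those built from quadratic moments. Under any other smooth density its rate can be improved. For example, let $T=9$ and $\alpha=0.05$. The limiting power reaches about one half at distance $0.44N^{-1/4}$ from the unit root under normal errors, and at distance $0.52N^{-1/2}$ under Laplace errors.

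\subsection{Time-series heteroskedasticity}

Assumption EX rules out error distributions that change over time. We now show that the root-$N$ rate does not depend on this restriction. Fix $m_3<\infty$ and consider two further models. In both, $E|u_i|^3\leq m_3$ and $(y_{i,1},\eta_i)$ is measurable with respect to some $\sigma$-field $\mathcal F_i$.

\begin{description}
\item[HI] Given $\mathcal F_i$, the errors $\varepsilon_{i,2},\dots,\varepsilon_{i,T}$ are independent with mean zero. Their distributions may vary freely with $i$ and $t$.
\item[MD] $E(\varepsilon_{i,t}\mid\mathcal F_i,\varepsilon_{i,2},\dots,\varepsilon_{i,t-1})=0$ for all $i$ and $t$.
\end{description}

Let $h:\mathbb R\to\mathbb R$ be bounded with a bounded continuous derivative, and put
\[
g_h(w)=\sum_{t=1}^nh(w_t)\sum_{s\neq t}a_{ts}w_s,\qquad a_{ts}=\mathbf 1\{s<t\}-\tau_t,\qquad \tau_t=\frac{t-1}{n-1}.
\]
Since $\sum_{s\neq t}a_{ts}=0$, the inner sum removes the individual effect, and $Eg_h(u_i)=0$ under HI. Under UR, with $\varepsilon$ distributed as $\varepsilon_{i,t}$,
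\begin{equation}
-\frac{\partial}{\partial r}Eg_h(w_i(r))\Big|_{r=1}=\frac{n(n-2)}6\big\{\sigma^2Eh'(\varepsilon)-E[\varepsilon h(\varepsilon)]\big\}. \label{stein}
\end{equation}
The expression in braces vanishes for all $h$ exactly when $\varepsilon$ is normal (Stein, 1972). The corresponding test rejects $H_0:\rho=r$ when
\[
t_h(r)=\frac{\sum_ig_h(w_i(r))}{\{\sum_ig_h(w_i(r))^2+N/\log N\}^{1/2}}>\Phi^{-1}(1-\alpha).
\]

\begin{theorem}
Let the true distribution satisfy UR with $E|u_i|^3<m_3$, and consider tests of $H_0:\rho=1-\kappa N^{-1/2}$ with $\kappa>0$.

a) Among all tests whose asymptotic size under HI is at most $\alpha$, the supremum of the limiting power is
\[
\Phi\big(\kappa\sqrt{\I_H}+\Phi^{-1}(\alpha)\big),\qquad \I_H=(T-1)(T-3)(J\sigma^2-1)/6 .
\]
Every $t_h$ test belongs to this class, and suitable choices of $h$ come arbitrarily close to the supremum.

b) If HI is replaced by MD, the supremum is $\alpha$ for every $f_0$.
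\end{theorem}

Serial independence, which is also assumed by Bun and Kleibergen (2022), is thus what makes non-normality informative.

\section{The finite sample performance of the PLM confidence sets}

Theorem 3 is local and holds the error distribution fixed. The next result is global and uniform. Let
\[
CS=\{r\in[-1,1]:\text{the PLM test does not reject }H_0:\rho=r\},
\]
where one uniform draw is used to break ties for all $r$. Its coverage probability is exactly $1-\alpha$ for $\rho\in[-1,1]$.

Let $\mu$ be the average over $i$ of the distributions of $u_i/|u_i|$. Let $\upsilon$ be the uniform distribution on $\mathbb S$, and put $\delta=\|\mu-\upsilon\|$. A supremum over the empty set is taken to be zero.

\begin{theorem}
Let $T\geq5$ and $\rho\in[-1,1]$. There is a constant $c_T$, depending only on $T$, with the following properties.

a) If EX holds and $\Pr(u_i=0)=0$ for all $i$, then for all $N$, $K$, $\lambda$, $b$ and $\alpha$,
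\begin{equation}
E\sup_{r\in CS}|r-\rho|\,(2-r-\rho+\delta)\leq\frac{c_T\,b}{\sqrt{\alpha N}}. \label{len}
\end{equation}

b) There is a family of normal distributions satisfying CI, one for each $\rho\in[-1,1]$, such that every confidence set $CS'$ with coverage at least $1-\alpha$ on this family satisfies
\[
{\Pr}_\rho(r\in CS')\geq1-\alpha-c_T\sqrt N\,|r-\rho|\,(2-r-\rho)\qquad\text{for all }r,\rho\in[-1,1].
\]
\end{theorem}

For fixed $b$ the theorem leads to the following conclusions.

\begin{enumerate}
\item Since $|r-\rho|(2-r-\rho)=|(1-r)^2-(1-\rho)^2|$, the parameter $(1-\rho)^2$ is always located to within $O_p(N^{-1/2})$. Hence $\rho$ is always located to within $O_p(N^{-1/4})$. This includes Cauchy errors and initial conditions that diverge with $N$.

\item By part b), this order cannot be improved in the worst case at any $\rho$. Up to a constant, the normal distribution is least favourable among all distributions covered by part a).

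\item The diameter of $CS$ is $O_p(N^{-1/2})$ whenever $1-\rho+\delta$ is bounded away from zero. Letac (1981) proved that $n\geq3$ independent variables without an atom at zero have a uniformly distributed direction only if they are normal. So a random walk panel with i.i.d.\ non-normal errors without an atom at zero has $\delta>0$, and no smoothness or moment condition is needed for the root-$N$ rate.
\end{enumerate}

Theorem 3 lets $b$ diverge arbitrarily slowly. A single test therefore attains the envelope and satisfies these bounds up to an arbitrarily slowly growing factor.

\section{Concluding remarks}

We have shown that, with errors that are i.i.d.\ over time, the loss of first-order identification at a unit root occurs only under normality. We have also shown that exact size is compatible with full local efficiency, both at the singularity and away from it.

The results have limits. Exactness requires exchangeable errors, and we have not treated covariates or time effects. Under time-series heteroskedasticity we have only asymptotic size, and the best choice of $h$ depends on $f_0$. The constant in theorem 5 comes from a compactness argument and is not explicit, and we have not proved that theorem for $T=4$. Finally, we report no simulations, and the practical choice of $K$, $\lambda$ and $b$ remains to be studied.

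\appendix
\section{Proofs}

We write $\lesssim$ for an inequality that holds up to a constant factor.

\begin{lemma}
Let REG hold, and let $L^2$ refer to Lebesgue measure times the distribution of $z$.

a) If $Y_N\to X$ and $f_N$ is the density of $(I+N^{-1/2}Y_N)u$ given $z$, then $\sqrt N(\sqrt{f_N}-\sqrt f)\to s_X\sqrt f/2$ in $L^2$.

b) If $p(w,z)$ is continuously differentiable in $w$ and $|p|+|w||\nabla p|$ is bounded, then $E[\nabla p(u,z)Xu]=E[p\,s_X]$.

c) $s_X=0$ a.s.\ if and only if $(e^{tX}u,z)$ is distributed as $(u,z)$ for all $t$.

d) $s_X(\pi u,z)=s_{\pi'X\pi}(u,z)$ a.s., so that $\overline{s_X}=s_{\bar X}$.
\end{lemma}

\noindent\textbf{Proof of lemma 1:}
Let $q=\sqrt f$ and $\mathcal U_Aq(w,z)=|\det A|^{-1/2}q(A^{-1}w,z)$, which is the root density of $Au$. The operators $\mathcal U_A$ are unitary on $L^2$ and strongly continuous in $A$. The identity
\[
\mathcal U_{e^X}q-q=\int_0^1\mathcal U_{e^{tX}}(s_Xq/2)\,dt
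\]
is the chain rule when $q$ is smooth. It extends to $q\in H^1_{loc}$ by mollification, and REG puts $s_Xq$ in $L^2$.

Write $I+N^{-1/2}Y_N=\exp(N^{-1/2}\tilde Y_N)$ with $\tilde Y_N\to X$. Since $s_X$ is linear in $X$, the identity gives a). The identity and a) give c). For b), differentiate $Ep(e^{tX}u,z)$ at $t=0$, once under the expectation and once by using a). Part d) follows from $\psi(\pi u,z)=\pi\psi(u,z)$. $\square$

\medskip
\noindent\textbf{Proof of theorem 1:}

a) If $\rho=1$, then $X_1=(B-B')/2$ is antisymmetric. If also $u$ is spherical, lemma 1c gives $\I_1=0$.

Conversely, let $\I_1=0$. Let $\pi$ transpose the first two coordinates and put $X=C-\pi C\pi=X_1-\pi X_1\pi$. Then $s_X=0$ by lemma 1d. So for almost every $z$, the group $\mathcal G$ of invertible matrices that preserve the distribution of $u$ given $z$ contains all permutations and all $e^{tX}$.

The group $\mathcal G$ is bounded. Otherwise there would be $A_k\in\mathcal G$ with $|A_k|\to\infty$ and $A_k/|A_k|\to A\neq0$. Then $Au=0$ a.s., which is impossible because $u$ has a density. As $\mathcal G$ is also closed in $GL_n$, it is compact.

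Averaging $AA'$ over the Haar measure of $\mathcal G$ gives a positive definite $\Omega$ with $A\Omega A'=\Omega$ for all $A\in\mathcal G$. So $\Omega$ is exchangeable and $X\Omega+\Omega X'=0$. The first row of $X$ is $-e_2'$, so the $(1,1)$ entry of this equation gives $\Omega_{21}=0$. Hence $\Omega$ is proportional to $I$ and $X$ is antisymmetric. Since $X_{13}=0$ and $X_{31}=\rho-1$, we get $\rho=1$. Then $X=e_2e_1'-e_1e_2'$. The rotations $e^{tX}$ and the permutations generate the orthogonal group, so $u$ is spherical.

b) A scale mixture of $N(0,I)$ is spherical. For the converse we use an argument of Kingman (1972). Let $\varphi$ be the characteristic function of $\eta_i+\varepsilon_{i,t}$ given $\mathcal F_i$. By sphericity and $n\geq4$, $E\prod_{k=1}^4\varphi(t_k)$ depends only on $\sum_kt_k^2$. Hence the four terms in the expansion of
\[
E\big|\varphi(s)\varphi(t)-\varphi(\sqrt{s^2+t^2})\big|^2
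\]
cancel. By continuity, almost surely $\varphi(s)\varphi(t)=\varphi(\sqrt{s^2+t^2})$ for all $s$ and $t$. This is Cauchy's equation, and it gives $\varphi(t)=e^{-\sigma_i^2t^2/2}$.

c) By lemma 1c, $\psi'Yu=0$ for all antisymmetric $Y$, so $\psi$ is parallel to $u$. With $\theta=u/|u|$ and $\tr Q=0$ we get $s_{X_2}=(\psi'u)\,\theta'Q\theta/2$. Here $\psi'u$ is a function of $(|u|,z)$, while $\theta$ is uniform and independent of $(|u|,z)$. Moreover
\[
E(\theta'Q\theta)^2=\frac{2\,\tr Q^2}{n(n+2)} .
\]
We have $(BB')_{st}=\min(s,t)-1$. The diagonal entries of this matrix have variance $(n^2-1)/12$, and the off-diagonal entries have variance $(n+1)(n-2)/18$. Therefore
\[
\tr Q^2=\frac{n(n^2-1)}{12}+\frac{n(n^2-1)(n-2)}{18}=\frac{n(n^2-1)(2n-1)}{36},
\]
which gives the formula. Lemma 1b with $p=1$ and $X=I$ gives $E\psi'u=n$, so $\I_2>0$. Under normality $\psi'u\sim\chi^2_n$, whose second moment is $n(n+2)=T^2-1$.

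d) Here $s_{X_1}=\frac12\sum_{s<t}\{\psi_0(u_t)u_s-\psi_0(u_s)u_t\}$. We have $E\psi_0(u_t)=Eu_t=0$ and $E[u_t\psi_0(u_t)]=1$. So the $n(n-1)/2$ terms in braces are uncorrelated, and each has variance $2(J\sigma^2-1)$. $\square$

\medskip
\noindent\textbf{Proof of theorem 2:}

Write $r=r_N$, $a=\rho-\tilde\kappa N^{-1/(2j)}$, $t=\kappa^j-\tilde\kappa^j$ and $s=s_{X_j}$. Put $v_i=\Lambda_r^{-1}w_i(r)$ and $U_a=\Lambda_a^{-1}M_a$. The $(v_i,z_i)$ are a one-to-one function of the data. By (\ref{M}), under $P_a$ they are distributed as $(Au,z)$, where
\[
A=\Lambda_r^{-1}M_rM_a^{-1}\Lambda_a=U_rU_a^{-1}.
\]

Since $\Lambda_a=I+(\rho-a)\bar C+O((\rho-a)^2)$, we have $U_a=I+(\rho-a)X_1+O((\rho-a)^2)$. So if $j=1$, then $A=I+tN^{-1/2}X_1+O(N^{-1})$.

If $j=2$, then $\rho=1$. As $B+B'$ is exchangeable,
\begin{equation}
M_aM_a'=\Lambda_a^2+(1-a)^2Q. \label{fold}
\end{equation}
Hence $U_aU_a'=I+(1-a)^2Q+O(N^{-3/4})$. The same expansion holds for $U_a'U_a=U_a^{-1}(U_aU_a')U_a$. It follows that
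\[
AA'=U_r(U_a'U_a)^{-1}U_r'=I+tN^{-1/2}Q+O(N^{-3/4}).
\]
Because $u$ is spherical, we may replace $A$ by $(AA')^{1/2}=I+tN^{-1/2}X_2+O(N^{-3/4})$.

In both cases lemma 1a gives differentiability in quadratic mean. This implies (van der Vaart, 1998, lemma 25.14) that under $P_r$
\begin{equation}
\log\frac{dP_a}{dP_r}=t\Delta_N-\frac{t^2}2\I_j+o_p(1),\qquad \Delta_N=N^{-1/2}\sum_is(v_i,z_i)\overset d\to N(0,\I_j). \label{lan}
\end{equation}

Let $\varphi_N$ be the test functions. Take a subsequence along which the power under $P_\rho$ tends to its upper limit and $(\varphi_N,\Delta_N)$ converges in distribution under $P_r$, say to $(\varphi,\Delta)$. By Le Cam's third lemma, the rejection probability under $P_a$ converges to that of the test $E(\varphi|\Delta)$ in the model $\Delta\sim N(t\I_j,\I_j)$. At $t=0$ this is at most $\alpha$, because $P_r$ satisfies the null and EX. The true distribution corresponds to $t=\kappa^j$, so the Neyman--Pearson lemma gives (\ref{one}).

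As $\tilde\kappa$ varies near $\kappa$, $t$ covers a neighbourhood of zero. Local unbiasedness therefore forces the limiting power function to have value $\alpha$ and slope zero at $t=0$. The generalized Neyman--Pearson lemma then gives (\ref{two}). $\square$

\medskip
\noindent\textbf{Proof of theorem 3:}

We keep the notation of the previous proof and put $\Lambda=\Lambda_r=I+O(N^{-1/4})$. Until the last paragraph we work under $P_r$. There $w_i(r)=\Lambda v_i$, and $(v_i,z_i)$ is distributed as $(u,z)$. The argument $z$ is suppressed.

The function $|g|+|w||\nabla g|$ is bounded uniformly in $K$. Hence $\sup_w|g(\Lambda w)-g(w)|=O(N^{-1/4})$, and $\hat V$ and $\hat G$ differ from their means by $O_p(N^{-1/2})$. In particular,
\begin{equation}
|\hat V-E[g(u)g(u)']|=O_p(N^{-1/4}). \label{V}
\end{equation}

\emph{Step 1: the Jacobian.} Let $Y=\Lambda^{-1}C_r\Lambda$. By exchangeability and lemma 1b,
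\[
E\hat G=E[\nabla g(\Lambda u)\Lambda Yu]=E[g(\Lambda u)s_Y(u)].
\]
The function $g(\Lambda\,\cdot)$ has permutation average zero. By lemma 1d, adding an exchangeable matrix to $Y$ therefore does not change the last expectation.

If $j=1$, then $Y=\bar C+X_1+O(N^{-1/2})$. If $j=2$, put $\phi=1-r$. By sphericity $s_Y$ depends only on
\[
Y+Y'=\Lambda^{-1}(C_r\Lambda^2+\Lambda^2C_r')\Lambda^{-1}.
\]
From (\ref{fold}) and $C_rM_r=B$ we get $C_r\Lambda^2=B+\phi BB'+O(\phi^2)$. So $(Y+Y')/2$ is an exchangeable matrix plus $2\phi X_2+O(\phi^2)$.

Let $d_N=1$ if $j=1$, and $d_N=2\phi=2\kappa N^{-1/4}$ if $j=2$. In both cases
\begin{equation}
|\hat G/d_N-E[g(u)s(u)]|=O_p(N^{-1/4}). \label{G}
\end{equation}

\emph{Step 2: the estimated score.} Define
\begin{align*}
R(\beta)&=E\{\beta'g(u)-s(u)\}^2+\lambda|\beta|^2,\\
\hat R(\beta)&=\beta'\hat V\beta-2\beta'\hat G/d_N+\I_j+\lambda|\beta|^2 .
\end{align*}
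The vector $\tilde\beta=\hat\beta/d_N$ minimizes $\hat R$. By (\ref{V}), (\ref{G}) and $N^{1/4}\lambda\to\infty$,
\[
\sup_\beta\frac{|\hat R(\beta)-R(\beta)|}{1+R(\beta)}=o_p(1).
\]

The $p_k$ span a dense subspace of the square integrable functions of $(u,z)$. Indeed, a function orthogonal to all of them defines a finite signed measure whose Gaussian convolution vanishes, and such a measure is zero. Also, $p\mapsto p-\bar p$ is an orthogonal projection, and $\bar s=0$ by lemma 1d. So for each $\epsilon>0$ there is a fixed vector $\beta_0$, padded with zeros as $K$ grows, such that $E(\beta_0'g-s)^2<\epsilon^2$. Since $\hat R(\tilde\beta)\leq\hat R(\beta_0)$, $\lambda\to0$ and $\epsilon$ is arbitrary, we get $R(\tilde\beta)=o_p(1)$.

\emph{Step 3: the statistic.} Put $\|p\|_N^2=N^{-1}\sum_i\overline{p^2}(v_i)$. Then
\begin{align*}
\|\tilde\beta'g(\Lambda\,\cdot)-s\|_N
&\leq\{(\tilde\beta-\beta_0)'\hat V(\tilde\beta-\beta_0)\}^{1/2}+\|\beta_0'g(\Lambda\,\cdot)-s\|_N\\
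&\leq2\epsilon+o_p(1).
\end{align*}
For the first term we used (\ref{V}) and $R(\tilde\beta)=o_p(1)$, which includes $\lambda|\tilde\beta|^2=o_p(1)$. For the second we used the law of large numbers. So the left side is $o_p(1)$, and $\tilde\beta'\hat V\tilde\beta\overset p\to\I_j$.

Now condition on the $z_i$ and the unordered residuals. This fixes $\tilde\beta$. The variable $\sqrt N\tilde\beta'\hat m-\Delta_N$ has conditional mean zero and conditional variance $\|\tilde\beta'g(\Lambda\,\cdot)-s\|_N^2$. Furthermore, $\hat\mu_r-\overline{\hat\mu_r}$ is conditionally an average of $N$ independent centered point masses in a Hilbert space. So $AR(r)$ has conditional mean at most one. Therefore
\begin{equation}
Z(r)=\mathrm{sgn}(d_N)\,\Delta_N/\sqrt{\I_j}+o_p(1),\qquad PLM(r)=\Delta_N^2/\I_j+o_p(1). \label{exp}
\end{equation}

Conditionally, $\Delta_N$ is a sum of independent centered terms with total variance $\|s\|_N^2\overset p\to\I_j$. Its Lindeberg sum has expectation $E[s^2\mathbf 1\{|s|>\epsilon\sqrt N\}]\to0$. So its conditional distribution converges in probability to $N(0,\I_j)$. Under $P_r$ the conditional distribution is the permutation distribution. Hence $\hat c(r)\overset p\to\chi^2_{1,\alpha}$, and the one-sided critical values tend to $\Phi^{-1}(1-\alpha)$.

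By (\ref{lan}), $P_a$ is contiguous to $P_r$. So (\ref{exp}) and the limits of the critical values also hold under $P_a$. Le Cam's third lemma gives $\Delta_N\overset d\to N(t\I_j,\I_j)$ under $P_a$. Under $P_\rho$ we have $t=\kappa^j$, so the limiting mean of $Z(r)$ is $\mathrm{sgn}(\kappa)\sqrt\gamma$ for both values of $j$. All claims follow. Corollary 1 follows from these and theorem 1. $\square$

\medskip
\noindent\textbf{Proof of theorem 4:}

\emph{Size.} We have $|g_h(w)|\lesssim|w|$. Take any sequence of null distributions satisfying HI, and let $\omega_N=N^{-1}\sum_iEg_h(u_i)^2$. If $\omega_N\log N\to0$ along a subsequence, then $t_h\overset p\to0$ along it. If $\omega_N\log N$ is bounded away from zero along a subsequence, then Lyapunov's condition holds and $\sum_ig_h/(\sum_ig_h^2)^{1/2}\overset d\to N(0,1)$. The term $N/\log N$ only moves the statistic towards zero. So the asymptotic size is at most $\alpha$.

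\emph{Power.} Under UR, $w_i(1-\phi)=(I+\phi B)u_i$. The weights satisfy
\[
\sum_{s<t}a_{ts}=-\sum_{s>t}a_{ts}=\sum_{s\neq t}a_{ts}^2=\frac{(t-1)(n-t)}{n-1},
\]
and these numbers sum over $t$ to $k_n=n(n-2)/6$. For $s\neq t$,
\begin{align*}
E[h'(u_t)(Bu)_tu_s]&=\sigma^2Eh'(\varepsilon)\,\mathbf 1\{s<t\},\\
E[h(u_t)(Bu)_s]&=E[\varepsilon h(\varepsilon)]\,\mathbf 1\{s>t\}.
\end{align*}
Differentiating under the expectation now gives (\ref{stein}).

Let $\mathcal H$ be the subspace of $L^2(f_0)$ on which $Eh(\varepsilon)=E[\varepsilon h(\varepsilon)]=0$. It has finite codimension, so its bounded elements with a bounded continuous derivative are dense in it. It contains $h_0(\varepsilon)=\psi_0(\varepsilon)-\varepsilon/\sigma^2$, and $Eh_0^2=J-\sigma^{-2}$.

For $h\in\mathcal H$ the products $h(u_t)u_s$, $s\neq t$, are uncorrelated, so $Eg_h^2=k_n\sigma^2Eh^2$. In particular $Eg_{h_0}^2=\I_H$. For nonzero $h$ in the dense subset we also have $Eh'=E[hh_0]$. So by (\ref{stein}) and Lyapunov's theorem, $t_h(1-\kappa N^{-1/2})$ is asymptotically normal with variance one and mean
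\[
\kappa\sigma\sqrt{k_n}\,E[hh_0]/(Eh^2)^{1/2}.
\]
The supremum of this mean over $h$ is $\kappa\sqrt{\I_H}$.

\emph{Upper bound under HI.} Let $\phi=\kappa N^{-1/2}$. Take a bounded $h_1$ with $Eh_1=0$ and a bounded $h_2\in\mathcal H$. Let $S_0,\dots,S_n$ be independent symmetric random signs, independent of $y_{i,1}$. Put $\zeta_t=\sqrt nS_t$ for $t\geq1$, and
\[
\zeta_0=n^{-1/2}\sum_t\tau_tS_t+\Big(1-n^{-1}\sum_t\tau_t^2\Big)^{1/2}S_0 .
\]
Then $E\zeta_0^2=1$, $E\zeta_0\zeta_t=\tau_t$ and $E\zeta_s\zeta_t=0$ for $1\leq s<t$.

Define a distribution with autoregressive parameter $1-\phi$ as follows. Given the signs and $y_{i,1}$, the coordinates of $u_i$ are independent with densities
\[
f_0(u_t)\big[1+\sqrt\phi\,\{\zeta_0h_1(u_t)+\zeta_th_2(u_t)\}\big].
\]
Their conditional means all equal $\sqrt\phi\,\zeta_0E[\varepsilon h_1(\varepsilon)]$, and we take this as $\eta_i-\phi y_{i,1}$. For large $N$ this is a null distribution that satisfies HI.

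After averaging over the signs, the density of $u_i$ is $\prod_tf_0(u_t)\{1+\phi\,k(u)+O(\phi^{3/2})\}$, uniformly in $u$, where
\[
k(u)=\sum_{s<t}h_1(u_s)h_1(u_t)+\sum_t\sum_{s\neq t}\tau_th_1(u_s)h_2(u_t).
\]
So the null distribution and the true distribution of $w_i(1-\phi)$ are local perturbations of the same density. Their scores are $\kappa k$ and, by lemma 1a, $\kappa s_B$. By the Neyman--Pearson lemma the limiting power is at most
\[
\Phi\big(\kappa\{E(s_B-k)^2\}^{1/2}+\Phi^{-1}(\alpha)\big).
\]
Now $s_B=\sum_{s<t}u_s\{u_t/\sigma^2+h_0(u_t)\}$. Let $h_1\to\varepsilon/\sigma$ and $h_2\to\sigma h_0$ in $L^2(f_0)$. Then $s_B-k\to g_{h_0}$ in mean square, which proves a).

\emph{Upper bound under MD.} Given $S_0$, $y_{i,1}$ and the past, let $u_t$ instead have density
\[
f_0(u_t)\Big[1+\sqrt\phi\,S_0h_1(u_t)+\phi\,h_2(u_t)\sum_{s<t}h_1(u_s)\Big].
\]
Its conditional mean depends only on $S_0$, so MD holds. The previous argument applies with $k=\sum_{s<t}h_1(u_s)\{h_1(u_t)+h_2(u_t)\}$, which tends to $s_B$. So the limiting power is at most $\alpha$, and the trivial test attains this value. $\square$

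\medskip
Theorem 5 rests on an identification inequality that holds for all distributions. For an invertible matrix $A$ and a measure $m$ on $\mathbb S$, let $Am$ be the image of $m$ under $\theta\mapsto A\theta/|A\theta|$. Let $A$ and $\tilde A$ range over a compact subset of $GL_n$. Then, for signed measures $m$ and probability measures $\mu$,
\begin{equation}
\|Am\|\lesssim\|m\|,\qquad \|A\mu-\tilde A\mu\|\lesssim|A-\tilde A|. \label{sob}
\end{equation}
The first bound holds because smooth changes of variables act boundedly on $H^n(\mathbb S)$. The second follows from the embedding $H^n(\mathbb S)\subset C^1(\mathbb S)$. The embedding also shows that weak convergence of probability measures implies convergence in $\|\cdot\|$.

\begin{lemma}
Let $n\geq4$. For all $\rho,r\in[-1,1]$ and all permutation invariant probability measures $\mu$ and $\nu$ on $\mathbb S$,
\[
|r-\rho|\,(2-r-\rho+\|\mu-\upsilon\|)\lesssim\|M_r\mu-\nu\|,
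\]
with a constant that depends only on $n$.
\end{lemma}

\noindent\textbf{Proof of lemma 2:}
In this proof put $h=r-\rho$, which we may assume is nonzero, and
\[
M=I-hC,\qquad D=2-r-\rho,\qquad \omega=\|M\mu-\nu\|,\qquad \ell(A)=\|A\mu-\mu\| .
\]
Note that $D\geq\max(|h|,1-\rho)$.

For every permutation we have $\ell(\pi)=0$ and, by (\ref{sob}), $\ell(M^{-1}\pi M)\lesssim\omega$. Also, $\ell(A\tilde A)-\ell(A)\lesssim\ell(\tilde A)$ for $A$ in a compact set. Hence
\begin{equation}
\ell(A^k)\lesssim k\,\ell(A)\quad\text{if $A,\dots,A^k$ lie in a fixed compact subset of $GL_n$.} \label{word}
\end{equation}
From now on $\pi$ transposes coordinates 1 and 2, and $X=C-\pi C\pi$.

\emph{Step 1: reduction.} The matrix $R=\pi M^{-1}\pi M$ satisfies $R^{\pm1}=I\mp hX+O(h^2)$ and $\ell(R^{\pm1})\lesssim\omega$. For $|t|\leq4$ choose an integer $k$ with $|kh+t|\leq|h|$. Then $|k|\leq6/|h|$, the intermediate powers of $R$ are bounded and have determinant one, and $R^k=e^{tX}+O(|h|)$. By (\ref{sob}) and (\ref{word}),
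\begin{equation}
\ell(e^{tX})\lesssim\omega/|h|+|h|\qquad(|t|\leq4). \label{flow}
\end{equation}

Now $X=e_2e_1'-e_1e_2'+O(1-\rho)$. So every rotation $O$ of the first coordinate plane satisfies $\ell(O)\lesssim\omega/|h|+D$. By permutation invariance the same holds in every coordinate plane. Every element of $SO(n)$ is a product of $n(n-1)/2$ such rotations, so the bound holds on all of $SO(n)$. Averaging over $SO(n)$ gives
\begin{equation}
\|\mu-\upsilon\|\lesssim\omega/|h|+D. \label{unif}
\end{equation}

It remains to prove that $|h|D\lesssim\omega$. Exchanging $(\rho,\mu)$ with $(r,\nu)$ replaces $M$ by $M^{-1}$, and by (\ref{sob}) changes $\omega$ only by a bounded factor. So we may assume $h>0$.

Suppose that the claim fails. Then there is a sequence, whose index we suppress, along which $\omega/(hD)\to0$. In particular $\omega/h\to0$. Passing to a subsequence, $\rho\to\rho_0$, $h\to h_0$, $\mu\to\mu_0$ and $\nu\to\nu_0$. Let $M_0$ and $X_0$ be the limits of $M$ and $X$.

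\emph{Step 2: the case $\rho_0<1$.} We use the idea of Furstenberg (1963) that an unbounded group of matrices can preserve only a degenerate distribution of directions. Let $\tilde\pi$ transpose coordinates 3 and 4, and put $p=e_1-e_2$. Then
\[
W=M^{-1}\tilde\pi M=I-av',\qquad a=M^{-1}(e_3-e_4),\qquad v=M'(e_3-e_4).
\]
As $M^{-1}$ is lower triangular, the first two entries of $a$ are zero. Hence $\pi a=a$, $p'a=0$ and $p'W=p'$. Also
\[
p'v=-h(C_{31}-C_{32}-C_{41}+C_{42})=h(1-\rho)^2 .
\]
Since $\pi=I-pp'$, we have $\pi W\pi=W+(p'v)ap'$. Since $W^2=I$, it follows that
\[
(\pi W\pi W)^k=I+kh(1-\rho)^2ap' .
\]

Take $k=\lceil1/h\rceil$, so that $1\leq kh\leq3$. By (\ref{word}), $\ell$ of this matrix is $O(\omega/h)\to0$. Along a further subsequence, $\mu_0$ is therefore invariant under $I+ta_0p'$ for some $t>0$, where $a_0=\lim a\neq0$ and $p'a_0=0$. Invariance under the $m$-th power of this matrix gives
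\[
\int|p'\theta|\,d\mu_0=\int\frac{|p'\theta|}{|\theta+mt(p'\theta)a_0|}\,d\mu_0 .
\]
The integrand on the right is at most $|p|$ and tends to zero as $m\to\infty$. So $\theta_1=\theta_2$ almost surely under $\mu_0$. By permutation invariance, $\mu_0$ is carried by $\pm\iota/\sqrt n$.

If $h_0>0$, then $\nu_0=M_0\mu_0$ is carried by the two directions $\pm M_0\iota$. The vector $M_0\iota=(1,1-h_0,\dots)'$ is not constant, so it has at least $n$ distinct permutations. This contradicts the permutation invariance of $\nu_0$.

If $h_0=0$, then (\ref{flow}) shows that every $e^{tX_0}$ preserves $\mu_0$, and hence the line through $\iota$. This contradicts $X_0\iota=e_2-e_1$.

\emph{Step 3: the case $\rho_0=1$.} Now $D\to0$ and $M\to I$, so $\mu_0=\nu_0=\upsilon$ by (\ref{unif}). We standardize both measures as in Tyler (1987). Let $\Gamma(m)=\int\theta\theta'\,dm$.

For $F=I+t\iota\iota'$, the matrix $\Gamma(F\mu)$ is exchangeable and has trace one. So it equals $I/n$ exactly when $\iota'\Gamma(F\mu)\iota=1$. For $\mu=\upsilon$ the left side of this equation is strictly increasing in $t$ near zero, and it equals one at $t=0$. By the intermediate value theorem there are exchangeable matrices $F_1,F_2\to I$ with
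\[
\Gamma(F_1\mu)=\Gamma(F_2\nu)=I/n .
\]

Put $\tilde\mu=F_1\mu$ and $A=F_2MF_1^{-1}$. Then $|\Gamma(A\tilde\mu)-I/n|\lesssim\omega$ by (\ref{sob}). Use the polar decomposition to write $A=cO(I+S)$, where $c\to1$, $O$ is orthogonal, and $S\to0$ is symmetric with trace zero. Since $\Gamma(A\tilde\mu)=O\,\Gamma((I+S)\tilde\mu)\,O'$, we obtain
\[
|\Gamma((I+S)\tilde\mu)-\Gamma(\tilde\mu)|\lesssim\omega .
\]
By a Taylor expansion and $\tilde\mu\to\upsilon$, this difference of matrices equals
\[
\int\{S\theta\theta'+\theta\theta'S-2(\theta'S\theta)\theta\theta'\}\,d\tilde\mu+O(|S|^2)=\frac{2}{n+2}\,S+o(|S|).
\]
Hence $|S|\lesssim\omega$ and $AA'=c^2I+O(\omega)$.

Put $\Omega=F_1^{-2}$. Then $\Sigma=M\Omega M'$ is within $O(\omega)$ of the exchangeable matrix $c^2F_2^{-2}$. As $\Omega$ is exchangeable, direct calculation gives
\[
\Sigma_{22}-\Sigma_{11}=h(h\Omega_{11}-2\Omega_{21}),\qquad \Sigma_{31}-\Sigma_{21}=h\{(1-\rho)\Omega_{11}-\Omega_{21}\}.
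\]
Both differences are $O(\omega)$. Twice the second minus the first equals $\Omega_{11}hD$, and $\Omega_{11}\to1$. So $hD\lesssim\omega$, which is a contradiction. $\square$

\medskip
\noindent\textbf{Proof of theorem 5:}

a) For every sample and every $r$, both $Z(r)^2$ and $AR(r)$ have mean at most one under the permutation distribution. Markov's inequality gives $\hat c(r)\leq2/\alpha$. So every $r\in CS$ satisfies
\[
\|\hat\mu_r-\overline{\hat\mu_r}\|\leq b\sqrt{2/(\alpha N)} .
\]
By (\ref{M}), $\hat\mu_r=M_r\hat\mu_\rho$. Apply lemma 2 with $\nu=\overline{\hat\mu_r}$ and use (\ref{sob}). Simultaneously for all $r\in CS$,
\[
|r-\rho|\,(2-r-\rho+\delta)\lesssim\|\hat\mu_\rho-\mu\|+b\sqrt{2/(\alpha N)} .
\]
Independence across individuals gives $E\|\hat\mu_\rho-\mu\|^2\leq1/N$, and (\ref{len}) follows.

b) For $\rho=1-\phi$ put $A_\phi=I+\phi B$. Let $y_{i,1}=0$ and $u_i\sim N(0,\overline{A_\phi A_\phi'})$. This covariance matrix is exchangeable and positive definite. Its off-diagonal entries are nonnegative, and they are zero at $\phi=0$. It is therefore generated by normal effects and i.i.d.\ normal errors, so CI holds.

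The vector of first differences of the data is $A_\phi^{-1}u_i$. By (\ref{fold}) its covariance matrix is
\[
\Sigma_\phi=I-\phi^2A_\phi^{-1}Q(A_\phi^{-1})' .
\]
On $[0,2]$ this matrix is uniformly positive definite and $|d\Sigma_\phi/d\phi|\lesssim\phi$. Hence $|\Sigma_{1-r}-\Sigma_{1-\rho}|\lesssim|r-\rho|(2-r-\rho)$. The Kullback--Leibler divergence between the two samples is at most a constant times $N|\Sigma_{1-r}-\Sigma_{1-\rho}|^2$. The claim follows from Pinsker's inequality and $\Pr_r(r\in CS')\geq1-\alpha$. $\square$

\end{document}
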